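\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{An Exact Gaussian Lower Bound for Composed Mechanisms:\\
Auditing Every $\delta$ from the Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audits of differential privacy (DP) often reach small values of $\delta$ by fitting a Gaussian mechanism to the observed attack. Without knowledge of the noise, this extrapolation has been a heuristic. We prove that it is valid for compositions when the fit uses the total variation (TV) distance. Every symmetric infinitely divisible pair of distributions can be post-processed into the Gaussian pair with the same TV distance. Its privacy profile therefore lies above the Gaussian one at every $\veps$, with no error term and no condition on the tails of the privacy loss. No other hockey-stick divergence has this property. For $c$-fold compositions we give an explicit version whose additive error is exponentially small in $c$. Without symmetry the inequality can fail at small $\veps$, but we prove that it holds exactly beyond a threshold that depends only on the TV distance. As a result, a composition-based privacy claim can be audited without knowing the noise distribution or the subsampling ratio, using a number of runs that does not depend on $\delta$.
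\end{abstract}

\section{Introduction}

The differential privacy~\cite{dwork} of a model trained with DP-SGD~\cite{abadi} is reported as a value of $\veps$ at a very small $\delta$. An auditor who runs the training $n$ times learns almost nothing about events of probability far below $1/n$, and these are the events that determine $\veps$. The usual remedy is to extrapolate: one fits a Gaussian mechanism to the observed attack and reports the $\veps$ of the fitted mechanism. The Gaussian DP (GDP) audit of~\cite{nasr} works in this way, and Gaussian fits also underlie~\cite{andrew,agrawal}.

Koskela and Mohammadi~\cite{km} asked how to audit without a priori information about the noise. Their histogram method estimates the observable part of the privacy profile. For the rest, they suggest in their Section~7 to estimate the TV distance and to use the Gaussian mechanism that matches it. For DP-SGD they present this as a heuristic, on the grounds that long compositions tend to look Gaussian. They choose the TV distance because it makes the fit insensitive to estimation error.

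Later work has left the auditor with two unsatisfactory options. Gaussian fits can be wrong: in an example of~\cite{koskela26}, the GDP audit reports almost three times the true $\veps$. Nonparametric audits with confidence guarantees are available~\cite{askin,shi,koskela26}, but an audit that is valid for all distributions cannot extrapolate. The central limit theorem for privacy~\cite{sommer,dong} does not close this gap. It requires moment conditions that the auditor cannot check, and its additive error is usually far larger than $\delta$. In general the limit of a long composition is not Gaussian at all, but only infinitely divisible~\cite{jms,pandey}.

We show that the composition does not have to be close to Gaussian. Among symmetric infinitely divisible pairs with a given TV distance, the Gaussian pair is the most private one, at all $\veps$ at once. Departures from Gaussianity can thus only make the fit of~\cite{km} conservative.

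After the background in Section~\ref{sec:background}, we quantify the obstacle to auditing small $\delta$ in Section~\ref{sec:difficulties}. Sections~\ref{sec:main} and~\ref{sec:asym} contain the lower bounds for symmetric and general steps. Section~\ref{sec:audit} turns them into an audit, and Section~\ref{sec:relation} discusses related results. The longer proofs are in the appendix.

Our contributions are the following.
\begin{itemize}
\item We prove that every symmetric infinitely divisible pair dominates the Gaussian pair with the same TV distance (Theorem~\ref{thm:main}). Matching at any other point of the privacy profile fails (Lemma~\ref{lem:onlytv}).
\item We give explicit versions for finitely many identical or non-identical steps (Theorems~\ref{thm:finite} and~\ref{thm:hetero}).
\item For asymmetric steps, we prove the same exact inequality for all sufficiently large $\veps$, uniformly over the steps (Theorem~\ref{thm:asym}). Some restriction on $\veps$ is necessary.
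\item We obtain a finite-sample audit of composition-based claims that is valid simultaneously in $\delta$ and asymptotically tight for the Gaussian mechanism (Theorem~\ref{thm:audit}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Privacy Profiles}

Let $\cE=(P,Q)$ be a pair of distributions with densities $p,q$ with respect to a common measure. Its \emph{privacy profile} is the hockey-stick divergence
\[
\delta_\cE(\veps)=\int[p-\ee^\veps q]_+,\qquad \veps\in\R,
\]
and $\TV(\cE)=\delta_\cE(0)$. We write $\cE^*=(Q,P)$ and
\[
\bar\delta_\cE=\max\{\delta_\cE,\delta_{\cE^*}\},\qquad
\veps_\cE(\delta)=\inf\{\veps\ge0:\bar\delta_\cE(\veps)\le\delta\}.
\]
A mechanism is $(\veps,\delta)$-DP if $\bar\delta_\cE(\veps)\le\delta$ whenever $\cE$ is the pair of its output distributions on two neighboring datasets.

We say that $\cE$ \emph{dominates} $\cE'$, written $\cE\succeq\cE'$, if $\delta_\cE\ge\delta_{\cE'}$ on $\R$. By Blackwell's theorem, this holds exactly when $\cE'$ is a post-processing of $\cE$, or equivalently when the trade-off function of $\cE$ lies below that of $\cE'$ (see~\cite{dong,zhu}).

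The pair $\cE$ is \emph{symmetric} if $\delta_\cE=\delta_{\cE^*}$. Randomized response is symmetric, and so is the addition of any noise that is symmetric about zero. Another example is the pair $(1-r)\mathcal N(0,\sigma^2)+r\mathcal N(\pm1,\sigma^2)$, which describes a subsampled Gaussian step under substitution. The corresponding add/remove pair is not symmetric.

The Gaussian pair $\cG_\mu=(\mathcal N(\mu/2,1),\mathcal N(-\mu/2,1))$ has the profile
\[
\delta_{\cG_\mu}(\veps)=\Phi\Big(-\frac\veps\mu+\frac\mu2\Big)-\ee^\veps\,\Phi\Big(-\frac\veps\mu-\frac\mu2\Big),
\]
where $\Phi$ is the standard normal CDF. Its TV distance equals $t$ when $\mu=\mu(t):=2\Phi^{-1}(\frac{1+t}2)$. The \emph{Gaussian extrapolation} of $t$ is
\[
\Gamma_\veps(t):=\delta_{\cG_{\mu(t)}}(\veps)\quad(0\le t<1),\qquad \Gamma_\veps(1):=1 .
\]
It is continuous and increasing in $t$. As $\delta\to0$, locally uniformly in $\mu>0$,
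\begin{equation}\label{eq:gausseps}
\veps_{\cG_\mu}(\delta)=(1+o(1))\,\mu\sqrt{2\log(1/\delta)} .
\end{equation}

\subsection{Compositions and Infinite Divisibility}

The composition of two pairs is $(P,Q)\otimes(P',Q')=(P\times P',Q\times Q')$. If a pair $\cS$ dominates each step of an adaptive $c$-step algorithm, then $\cS^{\otimes c}$ dominates the whole algorithm~\cite{dong,zhu}. Numerical accountants report an upper bound on $\veps_{\cS^{\otimes c}}(\delta)$.

\begin{defn}
A pair $\cE$ is \emph{infinitely divisible} if, for every $c\in\mathbb N$, it has the same profile as $\cS_c^{\otimes c}$ for some pair $\cS_c$. It is \emph{symmetric infinitely divisible} if the pairs $\cS_c$ can be chosen symmetric.
\end{defn}

Gaussian pairs are infinitely divisible. So is the \emph{Poisson composition} $\Poi_\lambda(\cS)$ of any pair $\cS$, which draws $N\sim\mathrm{Poisson}(\lambda)$ and releases the outputs of $N$ independent runs of $\cS$. Its profile is $\mathbb E\,\delta_{\cS^{\otimes N}}$. The privacy loss of such a pair may be lattice-valued, heavy-tailed, or infinite with positive probability.

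\section{Difficulties in Auditing at Small $\delta$}\label{sec:difficulties}

A standard indistinguishability argument shows that extrapolation requires some structural assumption.

\begin{lem}\label{lem:barrier}
Let $\wh\veps$ be computed from $n$ independent samples from each of $P$ and $Q$. Suppose that $\mathbb P(\wh\veps\le\veps_{(P,Q)}(\delta))\ge1-\gamma$ for every pair on $\R$. If $(P,Q)=\cG_\mu$, then with probability at least $1-2\gamma$,
\[
\wh\veps\le\frac{\mu^2}2+\mu\,\Phi^{-1}\Big(1-\frac\gamma{4n}\Big).
\]
\end{lem}
\begin{proof}
Condition both Gaussians on $[-r,r]$, where $r=\mu/2+\Phi^{-1}(1-\gamma/(4n))$. The two normalizing constants are equal, so the new pair has privacy loss at most $\mu r$ in absolute value. For that pair, $\wh\veps\le\mu r$ with probability at least $1-\gamma$. Conditioning changes the law of each of the $2n$ samples by at most $\gamma/(2n)$ in TV distance.
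\end{proof}

This ceiling is about $\mu\sqrt{2\log n}$, whatever $\delta$ is. By~\eqref{eq:gausseps}, certifying a fixed fraction of the true $\veps$ takes a number of runs polynomial in $1/\delta$. The conditioned pair in the proof is not infinitely divisible. We show next that no pair of this kind can arise from a long composition.

\section{Gaussian Lower Bound for Compositions}\label{sec:main}

\subsection{The Exact Inequality}

\begin{thm}\label{thm:main}
Let $\cE$ be symmetric infinitely divisible, and let $t=\TV(\cE)$. Then
\[
\delta_\cE(\veps)\ge\Gamma_\veps(t)\qquad\text{for all }\veps\in\R .
\]
For $t<1$ this says that $\cE\succeq\cG_{\mu(t)}$.
\end{thm}

Gaussian pairs give equality, so the bound cannot be improved for any $t$ or $\veps$. The theorem transfers every Gaussian lower bound that respects post-processing. For instance, the R\'enyi divergence of $\cE$ of order $\alpha>1$ is at least $\alpha\mu(t)^2/2$. In terms of membership inference, one attack with advantage $t$ implies that there are attacks as good as those against $\cG_{\mu(t)}$ at every false positive rate.

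The proof starts from a Poisson composition. We lower its rate to zero, and meanwhile compose it with a Gaussian pair that grows just fast enough to keep the TV distance fixed. A correlation inequality shows that, relative to Gaussian leakage, an additional step always contributes least at $\veps=0$. The profile can therefore only decrease along this path, which ends at a Gaussian pair. The details are in Appendix~\ref{app:main}.

\subsection{Finitely Many Steps}

For $t\in[0,1]$, $c\ge2$ and $\eta\in[1/c,1)$, define
\begin{equation}\label{eq:teta}
t_{c,\eta}=1-\exp\Big(-(1-\eta)\,c\,\big(1-(1-t)^{1/(c+1)}\big)\Big).
\end{equation}
For large $c$ this is close to $1-(1-t)^{1-\eta}$. It tends to $t$ as $c\to\infty$ and $\eta\to0$.

\begin{thm}\label{thm:finite}
Let $\cS$ be any symmetric pair with $\TV(\cS^{\otimes c})\ge t$. Then, for all $\eta\in[1/c,1)$ and all $\veps\in\R$,
\[
\delta_{\cS^{\otimes c}}(\veps)\ge\Gamma_\veps(t_{c,\eta})-\ee^{-c\eta^2/2}.
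\]
\end{thm}

With $\eta=\sqrt{2\log(1/\delta)/c}$, the last term equals $\delta$. The loss in the extrapolation thus vanishes when $c\gg\log(1/\delta)$. A number of steps of order $\log(1/\delta)$ is also necessary. Indeed, the $c$-fold composition of randomized response with parameter $\mu/\sqrt c$ has TV distance tending to $\TV(\cG_\mu)$, while its $\veps$ never exceeds $\mu\sqrt c$.

When the steps differ, it suffices that no single step has a large TV distance. The error is then no longer exponentially small.

\begin{thm}\label{thm:hetero}
Let $\cE=\cS_1\otimes\dots\otimes\cS_c$, where each $\cS_j$ is symmetric and $\TV(\cS_j)\le\tau$ for some $\tau\in(0,1]$. Then, for all $\veps\in\R$,
\[
\delta_\cE(\veps)\ge\Gamma_\veps(\TV(\cE))-14\,\ee^{\veps/2}\,\tau\log(\ee/\tau).
\]
\end{thm}

\subsection{The Choice of Hockey-Stick Divergence}

In~\cite{km}, the TV distance is preferred for its numerical robustness. It turns out to be the only choice for which Theorem~\ref{thm:main} holds. By symmetry, it is enough to consider matching at a point $\veps_1>0$.

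\begin{lem}\label{lem:onlytv}
Let $0<\veps_1<\veps_2<\sqrt2\,\veps_1$. There are symmetric infinitely divisible pairs $\cE$ and values $\mu$ such that $\delta_\cE(\veps_1)=\delta_{\cG_\mu}(\veps_1)$, while $\delta_\cE(\veps_2)/\delta_{\cG_\mu}(\veps_2)$ is arbitrarily small.
\end{lem}
\begin{proof}
Let $\cS$ be randomized response with parameter $\veps_2$, put $\cE=\Poi_\lambda(\cS)$, and let $\lambda\to0$. Then $\delta_\cE(\veps_1)=\Theta(\lambda)$ and $\delta_\cE(\veps_2)\le\mathbb P(N\ge2)\le\lambda^2$. The matching $\mu$ tends to zero, and $\log\delta_{\cG_\mu}(\veps)\sim-\veps^2/(2\mu^2)$ for each fixed $\veps>0$. Hence $\delta_{\cG_\mu}(\veps_2)=\lambda^{\veps_2^2/\veps_1^2+o(1)}$, where $\veps_2^2/\veps_1^2<2$.
\end{proof}

\section{Compositions of Asymmetric Steps}\label{sec:asym}

Symmetry cannot simply be dropped from Theorem~\ref{thm:main}. Consider the infinitely divisible pair $\cE=(\mathrm{Poisson}(\frac12+h),\mathrm{Poisson}(\frac12))$ as $h\downarrow0$. Its likelihood ratio at $j$ is $\ee^{-h}(1+2h)^j$. This gives $t=\TV(\cE)\sim\ee^{-1/2}h$, $\delta_{\cE^*}(h)=0$ and
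\[
\frac{\bar\delta_\cE(h)}h\to2\ee^{-1/2}-1\approx0.213,\qquad
\frac{\Gamma_h(t)}h\to\frac{\Phi'(z)}z-\Phi(-z)\approx0.233,
\]
where $z=\sqrt{\ee/(2\pi)}$. The next result shows that such failures are confined to a bounded range of $\veps$.

\begin{thm}\label{thm:asym}
For all $0<a<b<1$ there is an $\veps_0=\veps_0(a,b)$ such that the following hold for every $\veps\ge\veps_0$.
\begin{enumerate}
\item[(i)] Every infinitely divisible pair $\cE$ with $\TV(\cE)\in[a,b]$ satisfies
\[
\bar\delta_\cE(\veps)\ge\Gamma_\veps(\TV(\cE)).
\]
\item[(ii)] Let $\cS$ be any pair with $t=\TV(\cS^{\otimes c})<1$, let $\eta\in(0,1)$, and put
\[
t'=t-\sqrt{2(\eta+c^{-1/2})\log\tfrac1{1-t}} .
\]
If $t'\in[a,b]$, then $\bar\delta_{\cS^{\otimes c}}(\veps)\ge\Gamma_\veps(t')-\ee^{-c\eta^2/2}$.
\end{enumerate}
\end{thm}

The threshold is the same for all pairs, including those arbitrarily close to a Gaussian pair. Our proof does not give a numerical value for it. An explicit bound for asymmetric steps follows if the TV distance is replaced by the area under the ROC curve (AUC). For a pair $(P,Q)$ on $\R$ and independent $X\sim P$, $X'\sim Q$, we have $2\,\mathrm{AUC}-1=\mathbb P(X>X')-\mathbb P(X<X')$.

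\begin{cor}\label{cor:auc}
Let $\cS$ be any pair, and suppose that $\cS^{\otimes c}$ dominates a pair $(P,Q)$ on $\R$ with $2\,\mathrm{AUC}-1\ge t\ge0$. Then, for all $\eta\in[1/c,1)$ and $\veps\ge0$,
\[
\bar\delta_{\cS^{\otimes c}}(\veps)\ge\tfrac12\big(\Gamma_{2\veps}(t_{c,\eta})-\ee^{-c\eta^2/2}\big).
\]
\end{cor}
\begin{proof}
Put $\cE=\cS^{\otimes c}$. Then $\cE\otimes\cE^*$ is the $c$-fold composition of the symmetric pair $\cS\otimes\cS^*$. It dominates $(P\times Q,Q\times P)$, whose TV distance is at least $t$, as the event $\{x>x'\}$ shows. Apply Theorem~\ref{thm:finite} and the basic composition bound $\delta_{\cE\otimes\cE^*}(2\veps)\le2\bar\delta_\cE(\veps)$.
\end{proof}

For $(P,Q)=\cG_\mu$ we have $2\,\mathrm{AUC}-1=\TV(\cG_{\sqrt2\mu})$. By~\eqref{eq:gausseps}, the corollary then recovers a fraction $1/\sqrt2$ of the true $\veps$ in the limit of small $\delta$ and large $c/\log(1/\delta)$.

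\section{Auditing Using the TV Distance}\label{sec:audit}

\subsection{Problem Formulation}

The auditor has $n$ independent real-valued scores from each of $P$ and $Q$. These are obtained by post-processing the outputs of an algorithm on two neighboring datasets. The claim to be audited is that the algorithm consists of $c$ steps, that some symmetric pair $\cS$ dominates each of them, and that $\veps_{\cS^{\otimes c}}(\delta)$ is at most a stated value. The auditor does not know $\cS$. The claim implies $\cS^{\otimes c}\succeq(P,Q)$, even if the steps are adaptive and only the final model is observed.

We therefore seek a lower bound on $\veps_{\cS^{\otimes c}}(\delta)$ that holds for every such $\cS$. A bound above the stated value refutes the claim. If the released outputs on the two datasets are themselves distributed as $\cS^{\otimes c}$, it is also a lower bound on the true $\veps$ of the release. It need not be a lower bound on the true $\veps$ of the final model alone, which can be smaller than any composition bound.

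\subsection{Pseudocode and Guarantee}

\begin{algorithm}[h!]
\caption{Auditing a $c$-step privacy claim}\label{alg:audit}
\begin{algorithmic}
\STATE \textbf{Input:} empirical CDFs $\wh F_P,\wh F_Q$ of $n$ scores each, $\gamma\in(0,1)$, $\delta\in(0,\frac12)$, number of steps $c>2\log(1/\delta)$.
\STATE $t\leftarrow\big[\sup_x|\wh F_P(x)-\wh F_Q(x)|-\sqrt{2\log(4/\gamma)/n}\,\big]_+$.
\STATE $\eta\leftarrow\sqrt{2\log(1/\delta)/c}$.
\STATE $\wh\mu\leftarrow\mu(t_{c,\eta})$, with $t_{c,\eta}$ as in~\eqref{eq:teta}.
\RETURN $\wh\veps=\veps_{\cG_{\wh\mu}}(2\delta)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:audit}
Let $\wh\veps$ be the output of Algorithm~\ref{alg:audit}.
\begin{enumerate}
\item[(i)] For every $(P,Q)$, with probability at least $1-\gamma$, we have $\wh\veps\le\veps_{\cS^{\otimes c}}(\delta)$ simultaneously for all admissible $(c,\delta)$ and all symmetric $\cS$ with $\cS^{\otimes c}\succeq(P,Q)$.
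\item[(ii)] Fix $\gamma$ and $\mu>0$, and let $(P,Q)$ be $\cG_\mu$ up to an unknown location and scale. If $n$, $1/\delta$ and $c/\log(1/\delta)$ tend to infinity, at arbitrary relative speeds, then $\wh\veps/\veps_{\cG_\mu}(\delta)\to1$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that $\mathbb P(\|\wh F-F\|_\infty>x)\le2\ee^{-2nx^2}$. Hence $t\le\TV(P,Q)$ with probability at least $1-\gamma$. On this event, Theorem~\ref{thm:finite} shows that $\delta_{\cS^{\otimes c}}(\veps)\le\delta$ implies $\Gamma_\veps(t_{c,\eta})\le2\delta$. This proves (i). In (ii), a half-line attains the TV distance, so $\wh\mu\to\mu$ in probability. The claim follows from~\eqref{eq:gausseps}.
\end{proof}

Part (i) holds with any lower confidence bound on the TV distance in place of $t$. For example, with the $k$-bin histograms $\wh P,\wh Q$ of~\cite{km} on fixed bins, one can take
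\[
t=\Big[\TV(\wh P,\wh Q)-\sqrt{(k\log2+\log(1/\gamma))/n}\,\Big]_+ ,
\]
by Hoeffding's inequality and a union bound over the $2^k$ unions of bins.

\subsubsection*{Numerical Example}

Let $(P,Q)=\cG_1$, $n=c=10^4$, $\gamma=0.05$ and $\delta=10^{-10}$. The true value is $\veps\approx6.5$. If the empirical supremum equals its population value $0.383$, then Algorithm~\ref{alg:audit} gives $\wh\mu\approx0.86$ and $\wh\veps\approx5.5$. This already exceeds the ceiling of about $5.2$ in Lemma~\ref{lem:barrier}, which applies to every assumption-free audit.

\section{Relation to Existing Work on Composition and Gaussian Inequalities}\label{sec:relation}

Optimal composition theorems~\cite{kov,dong} bound the total leakage from above in terms of the individual steps. Our results bound it from below in terms of one observable quantity of the whole composition. For arbitrary mechanisms, agreement at one point of the profile says little about the other points~\cite{kaissis}. Infinitely divisible experiments go back to Le Cam and are treated in~\cite{jms}. In~\cite{pandey} they are identified as the limits of composed trade-off functions. We are not aware of an earlier exact comparison of this class with the Gaussian family.

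The correlation inequality that we use (Lemma~\ref{lem:corr}) is due to Regev and Stephens-Davidowitz~\cite{rsd} for Gaussian sums over lattices. Price~\cite{price} extended it to symmetric compound Poisson laws on finite abelian groups, and derived its convolution form in order to study heat kernels. We include a direct proof on the real line, using the sum-and-difference substitution of~\cite{ginibre,rsd}. The new step is the interpolation at constant TV distance, which turns this inequality into a domination of pairs.

A privacy profile can also be read as the price of a call option on the likelihood ratio. Theorem~\ref{thm:main} then says that the implied volatility is smallest at the money. For mixtures of Gaussian models, this is known from~\cite{renault}.

The other tools are standard. We use Fourier formulas for the profile, as in~\cite{zhu}, and approximation by accompanying Poisson laws. The proof of Theorem~\ref{thm:asym} uses exponential tilting, as in~\cite{alghamdi}, and a concentration function estimate in the style of~\cite{esseen}.

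\section{Conclusions}

For long compositions of symmetric steps, Gaussian extrapolation from the TV distance gives a valid lower bound on the privacy profile. The only structure required is the composition itself, which is already part of the claim being audited. Two questions remain open. The first is to find a numerical value for the threshold in Theorem~\ref{thm:asym}, which would remove the factor $\sqrt2$ from explicit add/remove audits. The second is to identify the extremal step for a fixed finite $c$, since we do not know whether the loss $\eta$ in Theorem~\ref{thm:finite} has the best order.

\appendix

\section{Fourier Representation of the Privacy Profile}\label{app:fourier}

For a pair $\cE$, let $m_\cE$ be the image of the measure with density $\sqrt{pq}$ under the map $\log(p/q)$. It is a measure on $\R$ of mass at most one. Put
\[
\wh m_\cE(\xi)=\int\ee^{i\xi x}m_\cE(\mathrm dx),\qquad
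K(x)=\ee^{-|x|/2},\qquad
\omega(\mathrm d\xi)=\frac{\mathrm d\xi}{2\pi(\xi^2+\frac14)} .
\]
Then $\wh K(\xi)=(\xi^2+\frac14)^{-1}$, and $\omega$ is a probability measure. Since $1-\delta_\cE(\veps)=\int\min\{p,\ee^\veps q\}$, we have
\begin{equation}\label{eq:fourier}
\ee^{-\veps/2}\big(1-\delta_\cE(\veps)\big)=(K*m_\cE)(\veps)=\int\ee^{-i\xi\veps}\,\wh m_\cE(\xi)\,\omega(\mathrm d\xi).
\end{equation}
The bound $\int\min\{p,\ee^\veps q\}\le\min\{1,\ee^\veps\}$ gives
\begin{equation}\label{eq:Kbound}
K*m_\cE\le K .
\end{equation}

As $\wh K$ has no zeros, the profile and $m_\cE$ determine each other. The measure $m_{\cE^*}$ is the reflection of $m_\cE$, so $\cE$ is symmetric exactly when $m_\cE$ is even. From the definitions,
\begin{equation}\label{eq:rules}
\wh m_{\cE\otimes\cE'}=\wh m_\cE\,\wh m_{\cE'},\qquad
\wh m_{\Poi_\lambda(\cS)}=\ee^{-\lambda(1-\wh m_\cS)},\qquad
\wh m_{\cG_{\sqrt s}}(\xi)=\ee^{-\frac s2(\xi^2+\frac14)} .
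\end{equation}
Differentiating~\eqref{eq:fourier} for the Gaussian pair gives
\begin{equation}\label{eq:gaussder}
\partial_s\,\delta_{\cG_{\sqrt s}}(\veps)=\frac{\ee^{\veps/2-\veps^2/(2s)-s/8}}{2\sqrt{2\pi s}},
\qquad
\Gamma_\veps'(t)=\ee^{\veps/2-\veps^2/(2\mu(t)^2)}\le\ee^{\veps/2}.
\end{equation}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}}\label{app:main}

Fix a symmetric pair $\cS$ and write $m=m_\cS$. For $\lambda\ge0$ and $s>0$, the measure associated with $\Poi_\lambda(\cS)\otimes\cG_{\sqrt s}$ has an even, bounded, continuous and strictly positive density $F=F_{\lambda,s}$. Its Fourier transform is
\[
\phi_{\lambda,s}(\xi)=\exp\Big(-\lambda\big(1-\wh m(\xi)\big)-\tfrac s2\big(\xi^2+\tfrac14\big)\Big).
\]

\begin{lem}[cf.~\cite{rsd,price}]\label{lem:corr}
For all $x,y\in\R$,
\begin{equation}\label{eq:rsd}
F(x)^2F(y)^2\le F(0)^2F(x+y)F(x-y).
\end{equation}
Consequently, for every even integrable function $J\ge0$,
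\begin{equation}\label{eq:conv}
(J*F)(x)\ge\frac{F(x)}{F(0)}\,(J*F)(0).
\end{equation}
\end{lem}
\begin{proof}
Write $\phi=\phi_{\lambda,s}$. Apply Fourier inversion to $F(x)$ and $F(y)$, and call the two frequencies $u+w$ and $u-w$. This gives
\[
F(x)F(y)=\frac2{(2\pi)^2}\iint\phi(u+w)\phi(u-w)\,\ee^{-iu(x+y)-iw(x-y)}\dd u\dd w .
\]
Since $m$ is even,
\[
\phi(u+w)\phi(u-w)=\ee^{-2\lambda-s/4}\,\ee^{-su^2-sw^2}\exp\Big(2\lambda\int\cos(uz)\cos(wz)\,m(\mathrm dz)\Big).
\]
On the set of finite sequences $z=(z_1,\dots,z_j)$, $j\ge0$, define a finite positive measure $\rho$ and real, uniformly bounded functions $f_z$ by
\begin{align*}
\rho&=2\ee^{-2\lambda-s/4}\sum_{j\ge0}\frac{(2\lambda)^j}{j!}\,m^{\otimes j},\\
f_z(x)&=\frac1{2\pi}\int\ee^{-su^2}\cos(ux)\prod_{l=1}^j\cos(uz_l)\dd u .
\end{align*}
Expanding the last exponential in a power series and using Fubini's theorem, we obtain
\[
F(x)F(y)=\int f_z(x+y)\,f_z(x-y)\,\rho(\mathrm dz).
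\]
The case $y=0$ reads $\int f_z(x)^2\rho(\mathrm dz)=F(x)F(0)$. The Cauchy--Schwarz inequality now gives~\eqref{eq:rsd}.

By~\eqref{eq:rsd} and the AM--GM inequality, $\frac12(F(x+y)+F(x-y))\ge F(x)F(y)/F(0)$. Multiplying by $J(y)$ and integrating over $y$ gives~\eqref{eq:conv}.
\end{proof}

\begin{lem}\label{lem:poisson}
If $\cS$ is symmetric and $\cE=\Poi_{\lambda_0}(\cS)$, then $\delta_\cE(\veps)\ge\Gamma_\veps(\TV(\cE))$ for all $\veps\in\R$.
\end{lem}
\begin{proof}
Let $R_\veps(\lambda,s)=(K*F_{\lambda,s})(\veps)$ and $J=K-K*m$. The function $J$ is even and integrable, and it is nonnegative by~\eqref{eq:Kbound}. The Fourier integral in~\eqref{eq:fourier} shows that $R_\veps$ is smooth in $(\lambda,s)$, with
\[
\partial_\lambda R_\veps=-(J*F)(\veps)\le0,\qquad \partial_sR_\veps=-\tfrac12F(\veps)<0 .
\]

Fix $s_0>0$. For $\lambda\in[0,\lambda_0]$ we have $R_0(\lambda,s_0)\ge R_0(\lambda_0,s_0)>0$, and $R_0(\lambda,s)\le\ee^{-s/8}\to0$ as $s\to\infty$. There is thus a unique $s(\lambda)\ge s_0$ with
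\[
R_0(\lambda,s(\lambda))=R_0(\lambda_0,s_0).
\]
The TV distance is constant along this path. By the implicit function theorem, $s'(\lambda)=-2(J*F)(0)/F(0)$. Hence, by~\eqref{eq:conv},
\[
\frac{\mathrm d}{\mathrm d\lambda}R_\veps(\lambda,s(\lambda))=-(J*F)(\veps)+\frac{F(\veps)}{F(0)}\,(J*F)(0)\le0 .
\]
It follows that $R_\veps(\lambda_0,s_0)\le R_\veps(0,s(0))$. The pair at $\lambda=0$ is Gaussian, so~\eqref{eq:fourier} yields
\[
\delta_{\cE\otimes\cG_{\sqrt{s_0}}}(\veps)\ge\Gamma_\veps\big(\TV(\cE\otimes\cG_{\sqrt{s_0}})\big).
\]
Let $s_0\to0$, using dominated convergence in~\eqref{eq:fourier} and the continuity of $\Gamma_\veps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\lambda=(1-\eta)c$ and $N\sim\mathrm{Poisson}(\lambda)$. The Chernoff bound gives $\mathbb P(N>c)\le\ee^{c(\eta+\log(1-\eta))}\le\ee^{-c\eta^2/2}$. The profile of $\cS^{\otimes j}$ is nondecreasing in $j$ and at most one. Therefore
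\begin{equation}\label{eq:depoi}
\delta_{\Poi_\lambda(\cS)}(\veps)\le\delta_{\cS^{\otimes c}}(\veps)+\ee^{-c\eta^2/2}.
\end{equation}
This inequality does not use symmetry.

By Lemma~\ref{lem:poisson}, it remains to show that $\TV(\Poi_\lambda(\cS))\ge t_{c,\eta}$. Let $d$ be the even number in $\{c,c+1\}$, and put $H(u)=\exp(-\lambda(1-u^{1/d}))$ for $u\in[0,1]$. The function $H$ is increasing. It is also concave, because $H''(u)$ has the sign of $\lambda u^{1/d}-(d-1)$ and $\lambda\le c-1$. Since $\wh m$ takes values in $[-1,1]$ and $d$ is even, $\ee^{-\lambda(1-\wh m)}\le H(\wh m^d)$. By~\eqref{eq:fourier} and Jensen's inequality,
\begin{align*}
1-\TV(\Poi_\lambda(\cS))&\le\int H(\wh m^d)\dd\omega\le H\Big(\int\wh m^d\dd\omega\Big)\\
&=H\big(1-\TV(\cS^{\otimes d})\big)\le H(1-t)\le1-t_{c,\eta}. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:finite} to $\cS_c$ with $\eta=c^{-1/3}$, and let $c\to\infty$.
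\end{proof}

\section{Proof of Theorem~\ref{thm:hetero}}

Let $b_j(\xi)=1-\wh m_{\cS_j}(\xi)\in[0,2]$ and $b(\xi)=\max_jb_j(\xi)$. Every pair satisfies $1-\int\sqrt{pq}\le\TV$ and $|\log(p/q)|\sqrt{pq}\le|p-q|$. Together with $1-\cos y\le|y|$, this gives $b(\xi)\le(1+2|\xi|)\tau$.

Put $B=\sum_jb_j$. If $b\le\frac12$, then $-b_j-b_j^2\le\log(1-b_j)\le-b_j$, and so
\[
0\le\ee^{-B}-\prod_j(1-b_j)\le\ee^{-B}bB\le b .
\]
The difference never exceeds $2$ in absolute value. It is therefore bounded by $\min\{2,4b\}$ in all cases.

Let $\cS$ be the symmetric pair that draws $j$ uniformly, reveals it and runs $\cS_j$. Then $\cE'=\Poi_c(\cS)$ has $\wh m_{\cE'}=\ee^{-B}$. By~\eqref{eq:fourier} and the substitution $u=2|\xi|$,
\begin{align*}
\ee^{-\veps/2}\,|\delta_\cE(\veps)-\delta_{\cE'}(\veps)|
&\le4\tau+\frac2\pi\int_0^\infty\frac{\min\{2,4\tau u\}}{1+u^2}\dd u\\
&\le4\tau+\frac{4\tau}\pi\big(\log(1+\tau^{-2})+1\big)\le7\tau\log(\ee/\tau),
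\end{align*}
where we split the integral at $u=1/\tau$. Apply Lemma~\ref{lem:poisson} to $\cE'$, and use this estimate once at $\veps$ and once at $0$. The bound $\Gamma'_\veps\le\ee^{\veps/2}$ from~\eqref{eq:gaussder} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:asym}}

We first give a bound on characteristic functions that allows for lattice distributions.

\begin{lem}\label{lem:high}
Let $\nu$ be a finite measure on $\R$ with $\int_{|x|\le1/A}x^2\,\nu(\mathrm dx)\ge v_0>0$. Put $M(\xi)=\exp\int(\cos\xi x-1)\,\nu(\mathrm dx)$. Then, for an absolute constant $C$,
\[
M(\xi)\le\ee^{-v_0\xi^2/3}\quad(|\xi|\le A),\qquad
\int_{|\xi|>A}\frac{M(\xi)}{\xi^2}\dd\xi\le\frac C{A^2\sqrt{v_0}} .
\]
\end{lem}
\begin{proof}
The first bound follows from $1-\cos y\ge y^2/3$ for $|y|\le1$. The function $M$ is the characteristic function of a symmetric compound Poisson variable $X$. The function $\Delta(\xi)=[1-|\xi|/A]_+$ has $\wh\Delta\ge0$. Hence, for every $\xi_0$,
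\[
\int\Delta(\xi-\xi_0)M(\xi)\dd\xi=\mathbb E[\wh\Delta(X)\cos\xi_0X]\le\mathbb E\wh\Delta(X)=\int\Delta M\le\sqrt{3\pi/v_0}.
\]
The integral of $M$ over any interval of length $A$ is thus at most $2\sqrt{3\pi/v_0}$. Sum over the intervals $\pm[jA,(j+1)A]$, $j\ge1$.
\end{proof}

The main work is the case of Poisson compositions. We show that a departure from Gaussianity raises one tail by more than it can raise the extrapolated value $\Gamma_\veps(t)$. All errors must be proportional to the size of the departure, since this can be arbitrarily small.

\begin{lem}\label{lem:asympoi}
For $0<a<b<1$ there is an $\veps_0$ with the following property. If $t\in[a,b]$ and $\cE=\Poi_\lambda(\cS)$ has $\TV(\cE)\ge t$, then $\bar\delta_\cE(\veps)\ge\Gamma_\veps(t)$ for all $\veps\ge\veps_0$.
\end{lem}

\begin{proof}
The profiles of $\cE$ and $\cE^*$ are continuous and nondecreasing in $\lambda$, so we may assume that $\TV(\cE)=t$. Suppose that the claim is false. There is then a sequence of triples $(\cE,t,\veps)$ with $\veps\to\infty$ and, for $\mu=\mu(t)$,
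\begin{equation}\label{eq:contra}
\bar\delta_\cE(\veps)<\delta_{\cG_\mu}(\veps)\le\exp\Big(\frac\veps2-\frac{\veps^2}{2\mu^2}\Big).
\end{equation}
All limits below are along this sequence. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $a$ and $b$.

\medskip\noindent\emph{Step 1: Reduction to small jumps.}
Let $\beta=\veps^{-1/6}$. Let $p,q$ be the densities of $\cS$, and let $\ell=\log(p/q)\in[-\infty,\infty]$. The pair $\cE$ is equivalent to a pair of Poisson processes with intensities $\lambda p$ and $\lambda q$. We post-process it as follows.

Each point with $|\ell|\le\beta$ is replaced by its value of $\ell$, which loses no information. The region $\{\ell>\beta\}$ has total intensities $r$ and $r'$ with $r\ge\ee^\beta r'$. We move its points to $\beta$, and add there an independent Poisson number of points with mean $(r-\ee^\beta r')/(\ee^\beta-1)$. This contributes the intensities $\ee^{\pm\beta/2}w_+$, where $2\sinh(\beta/2)\,w_+=r-r'$. The region $\{\ell<-\beta\}$ is treated in the same way, and gives a mass $w_-$ at $-\beta$.

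The result is a pair $\cE'$ of Poisson processes with intensities $\ee^{\pm x/2}\nu(\mathrm dx)$, where $\nu$ is a finite measure on $[-\beta,\beta]$. Put
\[
V=\int x^2\dd\nu,\qquad \kappa_3=\int x^3\dd\nu,\qquad\kappa_4=\int x^4\dd\nu .
\]
After exchanging the two distributions if necessary, we have $\kappa_3\ge0$.

The TV distance is subadditive under composition. For Poisson processes, it is at most the $L^1$ distance of the intensities. The two outer regions therefore contribute at most $2\sinh(\beta/2)(w_++w_-)\le2\kappa_4/\beta^3$ to $\TV(\cE)$, and
\begin{equation}\label{eq:tvloss}
\TV(\cE')\le t\le\TV(\cE')+2\sqrt\veps\,\kappa_4 .
\end{equation}

The privacy loss of $\cE'$ is the sum of the points minus $\int2\sinh(x/2)\dd\nu$. For complex $z$, it follows that $\int\ee^{zx}m_{\cE'}(\mathrm dx)=\ee^{\psi(z)}$, where
\[
\psi(z)=\int\big(\ee^{zx}-\cosh\tfrac x2-2z\sinh\tfrac x2\big)\,\nu(\mathrm dx).
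\]
The Hellinger affinity of $\cE'$ is $\ee^{\psi(0)}$, and $V/8\le-\psi(0)\le V/4$. The standard bounds $1-\ee^{\psi(0)}\le\TV(\cE')\le(1-\ee^{2\psi(0)})^{1/2}$ and~\eqref{eq:tvloss} give
\begin{equation}\label{eq:Vbounds}
V=O(1),\qquad a\le\sqrt V+2\sqrt\veps\,\kappa_4 .
\end{equation}
Since $\kappa_4\le\beta^2V$, this implies $V\gtrsim\beta$. In particular $\kappa_4>0$.

\medskip\noindent\emph{Step 2: Tilting and a first bound.}
For $z\ge0$ we have $\psi''(z)=\int x^2\ee^{zx}\dd\nu\ge V+z\kappa_3\ge V$. Also $\psi'(0)=O(1)$. Hence there is a unique $\theta>0$ with $\psi'(\theta)=\veps$, and $\theta\le2\veps/V$. Moreover $\theta\to\infty$, because $\psi'$ is uniformly bounded on bounded sets. The number $v=\psi''(\theta)$ satisfies
\begin{equation}\label{eq:v}
V\le v\le V+\beta\int x(\ee^{\theta x}-1)\dd\nu=V+\beta\big(\veps-\psi'(0)\big)=O(\veps^{5/6}).
\end{equation}
Let $Y$ be the centered compound Poisson variable with characteristic function
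\[
\chi(\xi)=\exp\int(\ee^{i\xi x}-1-i\xi x)\,\ee^{\theta x}\nu(\mathrm dx).
\]
It has variance $v$, and $Y+\veps$ has the law $\ee^{\theta x-\psi(\theta)}m_{\cE'}(\mathrm dx)$. Put
\[
I=\theta\veps-\psi(\theta),\qquad h_\theta(y)=2\ee^{-\theta y}\big[\sinh\tfrac y2\big]_+,\qquad
\Pi(\theta,s)=\mathbb E\,h_\theta\big(\mathcal N(0,s)\big).
\]
The two distributions of $\cE'$ are mutually absolutely continuous, so $\delta_{\cE'}(\veps)=\int[\ee^{x/2}-\ee^{\veps-x/2}]_+\,m_{\cE'}(\mathrm dx)$. The same formula holds for Gaussian pairs. Tilting gives
\begin{equation}\label{eq:tilt}
\delta_{\cE'}(\veps)=\ee^{\veps/2-I}\,\mathbb E\,h_\theta(Y),\qquad
\delta_{\cG_{\sqrt s}}(\veps)=\ee^{\veps/2-\veps^2/(2s)-s/8}\,\Pi(\veps/s,s).
\end{equation}

Since $\beta/\sqrt v\to0$, Taylor expansion of $\log\chi$ shows that $Y/\sqrt v$ converges in law to $\mathcal N(0,1)$. Eventually $\mathbb P(\sqrt v\le Y\le2\sqrt v)\ge\frac1{10}$, and so $\mathbb E\,h_\theta(Y)\ge\frac1{10}\sqrt v\,\ee^{-2\theta\sqrt v}$. Combining this with~\eqref{eq:contra}, \eqref{eq:v} and~\eqref{eq:tilt}, we get
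\begin{equation}\label{eq:crude}
I\ge\frac{\veps^2}{2\mu^2}-O\big(\veps^{17/12}/V\big).
\end{equation}
As $V\gtrsim\veps^{-1/6}$, it follows that $I\gtrsim\veps^2$.

We measure the departure from Gaussianity by
\[
g(z)=\psi(z)-\tfrac V2\big(z^2-\tfrac14\big),\qquad
W=\tfrac16\kappa_3\theta^3+\int e_4(\theta x)\,\nu(\mathrm dx),
\]
where $e_4(y)=\ee^y-1-y-\frac{y^2}2-\frac{y^3}6\gtrsim y^4/(1+|y|)$. Both terms of $W$ are nonnegative, and $W\gtrsim\kappa_4\theta^3$. Expanding $\cosh$ and $\sinh$ gives
\begin{equation}\label{eq:gW}
g(\theta)=W-\tfrac1{24}\kappa_3\theta+O(\kappa_4\theta)=(1+o(1))\,W .
\end{equation}
Thus $\psi(\theta)\gtrsim\kappa_4\theta^3$. Maximizing the resulting upper bound for $I$ over $\theta$ gives $I\lesssim\veps^{3/2}\kappa_4^{-1/2}$. We compare this with $I\gtrsim\veps^2$ and then use~\eqref{eq:Vbounds} to conclude that
\begin{equation}\label{eq:k4}
\kappa_4=O(1/\veps),\qquad V\gtrsim1 .
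\end{equation}

\medskip\noindent\emph{Step 3: The effect on the TV distance.}
For real $\xi$, Taylor's theorem and the Cauchy--Schwarz inequality give
\begin{gather*}
|\ee^{\psi(i\xi)}|\ge\ee^{-\frac12(V+\kappa_4)(\xi^2+\frac14)},\\
|\mathrm{Im}\,\psi(i\xi)|\le(|\xi|+|\xi|^3)\int|x|^3\dd\nu\le(|\xi|+|\xi|^3)\sqrt{V\kappa_4}.
\end{gather*}
Also $|\ee^{\psi(i\xi)}|\le M(\xi)$, with $M$ as in Lemma~\ref{lem:high}. By Markov's inequality, that lemma applies to $\nu$ with $A^2=V/(2\kappa_4)$ and $v_0=V/2$. Bound $1-\cos y$ by $y^2/2$ for $|\xi|\le A$, and by $2$ for $|\xi|>A$. This yields
\[
\int|\ee^{\psi(i\xi)}|\,\big(1-\cos\mathrm{Im}\,\psi(i\xi)\big)\,\omega(\mathrm d\xi)=O(\kappa_4).
\]
By~\eqref{eq:fourier}, $1-\TV(\cE')=\int\mathrm{Re}\,\ee^{\psi(i\xi)}\,\omega(\mathrm d\xi)$. Hence $\TV(\cE')\le\TV(\cG_{\sqrt{V+\kappa_4}})+O(\kappa_4)$. By~\eqref{eq:gaussder}, the derivative of $s\mapsto\TV(\cG_{\sqrt s})$ is bounded away from zero on bounded intervals. Together with~\eqref{eq:tvloss}, this gives
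\begin{equation}\label{eq:muV}
\mu^2\le V+O(\sqrt\veps\,\kappa_4).
\end{equation}

Let $\theta_0=\veps/V$. Completing the square,
\begin{equation}\label{eq:I}
I=\frac{\veps^2}{2V}+\frac V8-\frac V2(\theta-\theta_0)^2-g(\theta).
\end{equation}
By~\eqref{eq:crude}, \eqref{eq:k4} and~\eqref{eq:muV}, we have $\frac V2(\theta-\theta_0)^2+g(\theta)=O(\veps^{3/2})$. Therefore
\begin{equation}\label{eq:Wsmall}
\theta=(1+o(1))\,\theta_0,\qquad W=O(\veps^{3/2}).
\end{equation}
Furthermore, $g$ is convex on $[0,\infty)$ and $g(\frac12)=0\le g(\theta)$. Thus $g'(\theta)\ge0$, and the equation $\veps=V\theta+g'(\theta)$ shows that $\theta\le\theta_0$.

\medskip\noindent\emph{Step 4: The effect on the tail.}
We claim that
\begin{equation}\label{eq:local}
\mathbb E\,h_\theta(Y)\ge\ee^{-o(W)}\,\Pi(\theta_0,V).
\end{equation}
Let $k_j=\int x^j\ee^{\theta x}\dd\nu$ for $j=3,4$. The function $e_4$ is positive away from zero. Comparing orders at $0$ and $\pm\infty$ shows that, for all real $y$,
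\begin{align*}
0\le y^2(\ee^y-1-y)&\lesssim(1+y^2)\,e_4(y),\\
0\le y^3(\ee^y-1)&\lesssim(1+|y|^3)\,e_4(y),\\
0\le y^4\ee^y&\lesssim(1+y^4)\,e_4(y).
\end{align*}
Set $y=\theta x$, divide by $\theta^2$, $\theta^3$ and $\theta^4$ respectively, and integrate against $\nu$. Since $|x|\le\beta\to0$ and $0\le\kappa_3\le6W/\theta^3$, we obtain
\begin{equation}\label{eq:cumulants}
v-V=o(W),\qquad 0\le k_3=o(W),\qquad k_4=o(W).
\end{equation}
We also have $k_3+k_4\le2\beta v$.

Define a new cutoff $A$ by $A^{-2}=LW/\theta^4$, where $L$ is a large constant. By~\eqref{eq:Wsmall}, $\theta/A\to0$. For $|x|>1/A$, the lower bound on $e_4$ gives $e_4(\theta x)/x^2\gtrsim\theta^4/A^2=LW$. Hence $\int_{|x|>1/A}x^2\dd\nu\le V/2$ if $L$ is large enough. On $|x|\le1/A$ we have $\ee^{\theta x}\ge\frac12$. Lemma~\ref{lem:high} therefore applies to the measure $\ee^{\theta x}\nu$, with $M=|\chi|$ and $v_0=V/4$. Its first bound also applies with cutoff $1/\beta$ and $v_0=v$.

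By Fourier inversion,
\[
\mathbb E\,h_\theta(Y)-\Pi(\theta,v)=\frac1{2\pi}\int\frac{\chi(\xi)-\ee^{-v\xi^2/2}}{(\theta+i\xi)^2-\frac14}\dd\xi .
\]
The denominator has modulus at least $(\theta-\frac12)^2+\xi^2$. Taylor's theorem bounds the modulus of the numerator by
\[
(k_3|\xi|^3+k_4\xi^4)\,\max\big\{|\chi(\xi)|,\ee^{-v\xi^2/2}\big\}.
\]
The maximum is at most $\ee^{-v\xi^2/3}$ for $|\xi|\le1/\beta$, and at most $\ee^{-V\xi^2/12}$ for $1/\beta<|\xi|\le A$. The second range contributes a factor that is exponentially small in $\veps^{1/3}$, which is $O(v^{-2})$ by~\eqref{eq:v}. So the part $|\xi|\le A$ of the integral is $O((k_3+k_4)\,\theta^{-2}v^{-2})$. By Lemma~\ref{lem:high}, the part $|\xi|>A$ is $O(A^{-2})=O(W\theta^{-4})$.

Integrating $h_\theta$ over $[0,1/\theta]$ shows that
\begin{equation}\label{eq:Pilow}
\Pi(\theta,s)\gtrsim\theta^{-2}s^{-1/2}\qquad(\theta\ge1,\ s\gtrsim1).
\end{equation}
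Consequently
\[
\Big|\frac{\mathbb E\,h_\theta(Y)}{\Pi(\theta,v)}-1\Big|\lesssim\frac{k_3+k_4}{v^{3/2}}+\frac{\sqrt v\,W}{\theta^2}.
\]
By~\eqref{eq:v}, \eqref{eq:Wsmall} and~\eqref{eq:cumulants}, the right-hand side is both $O(\veps^{-1/12})$ and $o(W)$. Hence $\mathbb E\,h_\theta(Y)\ge\ee^{-o(W)}\Pi(\theta,v)$. Since $v\ge V$ and $\theta\le\theta_0$, a pointwise comparison of the integrands gives $\Pi(\theta,v)\ge\sqrt{V/v}\;\Pi(\theta_0,V)$. Finally, $V/v\ge\ee^{-o(W)}$ by~\eqref{eq:cumulants}. This proves~\eqref{eq:local}.

\medskip\noindent\emph{Step 5: Conclusion.}
By~\eqref{eq:tilt}, \eqref{eq:gW}, \eqref{eq:I} and~\eqref{eq:local},
\[
\log\frac{\delta_{\cE'}(\veps)}{\delta_{\cG_{\sqrt V}}(\veps)}\ge(1-o(1))\,W\gtrsim\kappa_4\veps^3 .
\]
On the other hand, \eqref{eq:gaussder}, \eqref{eq:tilt} and~\eqref{eq:Pilow} show that $0\le\partial_s\log\delta_{\cG_{\sqrt s}}(\veps)=O(\veps^2)$ for $s$ between $V$ and $\mu^2$. By~\eqref{eq:muV},
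\[
\log\frac{\delta_{\cG_\mu}(\veps)}{\delta_{\cG_{\sqrt V}}(\veps)}\le O(\kappa_4\veps^{5/2}).
\]
So eventually $\bar\delta_\cE(\veps)\ge\delta_{\cE'}(\veps)\ge\delta_{\cG_\mu}(\veps)$, which contradicts~\eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Take $\veps_0$ from Lemma~\ref{lem:asympoi} for the interval $[a/2,b]$. We prove (ii) for all $t'$ in this larger interval.

Let $\alpha=\int\sqrt{pq}$ be the Hellinger affinity of $\cS$. Then $\alpha^c\ge1-t$, and for every $j\ge0$,
\[
\TV(\cS^{\otimes j})\le\sqrt{1-\alpha^{2j}}\le\sqrt{\frac{2j}c\log\frac1{1-t}} .
\]
Let $\lambda=(1-\eta)c$ and $N\sim\mathrm{Poisson}(\lambda)$. Subadditivity gives $t\le\TV(\cS^{\otimes N})+\TV(\cS^{\otimes[c-N]_+})$, and we have $\mathbb E[c-N]_+\le\eta c+\sqrt c$. Taking expectations and using Jensen's inequality yields $\TV(\Poi_\lambda(\cS))\ge t'$. Claim (ii) now follows from Lemma~\ref{lem:asympoi} and from~\eqref{eq:depoi}, applied to both $\cS$ and $\cS^*$.

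For (i), apply (ii) to $\cS_c$ with $\eta=c^{-1/3}$, and let $c\to\infty$.
\end{proof}

\end{document}
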